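\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\head}[1]{\vspace{0.3cm}\noindent\textbf{#1}.}

\begin{document}

\title{Undecidability in Sorting with Teams:\\ Quadratic Technologies beyond Rank One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Boerma, Tsyvinski and Zimin solve the team sorting problem for submodular quadratic technologies of rank one when type densities are non-increasing. We show that at rank two the exact problem is undecidable. For one fixed submodular technology of rank two and teams of nine, no algorithm decides, given non-increasing piecewise linear densities, whether a given output is attainable. With uniform types, rank two reduces to a semidefinite program, but without a rank restriction the question is again undecidable at some fixed team size. It follows that membership in the set of Spearman rank correlation matrices of a fixed, sufficiently large size is undecidable. We also construct an economy in which the sharp bounds on the between-firm variance of wages are uncomputable numbers.

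\vspace{0.4cm}\noindent\textbf{JEL-Codes}: C61, C63, C78, J31.
\end{abstract}

\section{Introduction}

For which submodular technologies can the sorting of teams be solved exactly? Can one tell from the primitives whether losses can be equalized across teams, or whether a wage schedule clears the market? How complicated can the set of equilibria be? We study these questions for quadratic technologies.

Boerma, Tsyvinski and Zimin (2021), henceforth BTZ, construct an optimal assignment for a product technology and call it mixed and countermonotonic. To reach general technologies, they take a second-order expansion. They show that their construction remains optimal, for any team size, if the matrix of second-order coefficients is non-positive and has rank one, and if type densities are non-increasing. Rank one says that team members interact through a single index. The natural next step is to allow two indices. Another is to allow any number of indices but only uniform distributions.

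We show that each step leads to an undecidable problem. Our first result keeps the assumptions of BTZ and raises the rank to two. There is a fixed strictly submodular technology for teams of nine with the following property. No algorithm decides, given continuous, piecewise linear, non-increasing densities with rational data, whether a given rational output is attainable. The technology can be taken arbitrarily close to one of rank one.

Our second result concerns uniform types. Here rank two is tractable: maximal output is the value of a semidefinite program. Without a bound on the rank, there is a fixed team size at which it is undecidable whether a quadratic loss can be brought to zero in every team. With uniform types, output depends only on the rank correlations between team members. We obtain that no algorithm recognizes Spearman rank correlation matrices of a fixed large size, and that these matrices do not form a semialgebraic set.

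Both results come from universality theorems. Take any nonempty compact convex set cut out by a computably enumerable list of rational inequalities. After scaling, it is the set of parameters at which a given wage schedule is an equilibrium in a family of rank-two economies. It is also an affine section of a set of Spearman matrices. No larger class of sets can arise in either way from rational data.

The results concern exact solutions, since maximal output can always be approximated by linear programming. Our economies are built for the proof, and we make no claim about typical ones. The team size for uniform types is large and we do not compute it.

\head{Related Literature} The closest work is BTZ, Appendix A.5. It builds on Gladkov and Zimin (2020), on Jakobsons, Han and Wang (2016), and on Wang and Wang (2016). The last paper shows that finitely many inequalities decide whether variables with non-increasing densities can have a constant sum.

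The hardness results that we know for such problems are NP-hardness results for discrete marginals (Haus, 2015; Altschuler and Boix-Adser\`a, 2021). With a fixed number of discrete marginals, multimarginal transport is a linear program of polynomial size. De Loera and Onn (2006) represent every rational polytope as a three-way transportation polytope, and our theorems are continuous counterparts of theirs. Optimal plans with fractal support appear in Di Marino, Gerolin and Nenna (2017) and, with two-dimensional marginals, in Gladkov, Kolesnikov and Zimin (2019). Those problems still have explicit solutions.

Whether every correlation matrix is a Spearman matrix is a question that goes back to Embrechts, McNeil and Straumann (2002). Devroye and Letac (2015) prove this up to size nine. Wang, Wang and Wang (2019) disprove it from size twelve by a fourth-moment argument. Lemma \ref{l:sign} below uses fourth moments in the same spirit, but to force a variable to be discrete. In contrast to our result, Kendall rank correlation matrices form a polytope (McNeil, Ne\v{s}lehov\'a and Smith, 2022).

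We borrow two further ideas. Signed cubes that are invisible in several directions are the switching components of discrete tomography; see Gardner, Gritzmann and Prangenberg (1999) for hardness in that setting. Undecidability of the sign of a linear recursion over words is familiar from probabilistic automata (Blondel and Canterini, 2003). Like Hatami and Norine (2011) in their work on graph densities, we start from Hilbert's tenth problem.

\section{Model}

\subsection{Environment}

\head{Agents} A team has $n$ members, of which the first $n-1$ are workers and the last is a firm. Member $i$ comes from a population of mass one. Its type $x_i$ has density $f_i$ on a compact interval. Continuity and monotonicity of $f_i$ refer to this interval.

\head{Technology} A team $x=(x_1,\dots,x_n)$ produces
\[
y(x)=a_0+a\cdot x-x^\top Ax ,
\]
where $A$ is symmetric. The rank of the technology is the rank of $A$. In all economies that we construct, every entry of $A$ is positive, so that $y$ is strictly submodular.

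\head{Assignment} An assignment is a probability measure $\pi$ on $\R^n$ with marginal densities $f_1,\dots,f_n$.

\subsection{Assignment Problem}

\head{Primal Problem} The planner maximizes $\int y\,d\pi$. The maximum exists by compactness and is denoted by $Y$.

\head{Dual Problem} Let $w_1,\dots,w_n$ be continuous payments with $\sum_i w_i(x_i)\ge y(x)$ for all teams. Then $Y\le\sum_i\int w_if_i$. They are \emph{equilibrium payments} if equality holds. This happens exactly when some assignment is concentrated on the teams where payments equal output.

We call a polynomial, map, subspace or piecewise linear function \emph{rational} if it is specified by finitely many rational numbers.

\section{Intuition for the Main Result}

Suppose that payments are quadratic and exceed output by a positive semidefinite form. Equality then holds on a subspace, and the payments are an equilibrium if some measure on that subspace has the required marginals. For the mixed set of BTZ, the subspace is a hyperplane. It leaves so much freedom that only means and endpoints matter.

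With a second index, the subspace can be a plane, however large the team. Each type is then a linear function of a point in the plane. The planner must find a planar distribution with $n$ prescribed projections.

Such a problem can carry out a computation. Confine the distribution to finitely many segments. When segments overlap in a projection, their unknown densities satisfy a linear equation. When the overlapping images have different lengths, the equation relates a density to a rescaled copy of another. Finitely many equations of this kind make one density list the values of a polynomial at all points of $\mathbb N^r$, each on its own small interval. An assignment exists only if none of these values is negative. The work lies in confining the distribution to the segments with a bounded number of projections, all of which must have monotone densities.

With uniform types, the marginals carry no information and everything must be written into the subspace. The key step is that linear relations between uniform variables can force a variable to take only two values.

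\section{Main Results}

\subsection{Effective Convex Sets}

\begin{definition}
An \underline{effective convex set} is a nonempty set
\[
C=\{\theta\in[-1,1]^k:\ a\cdot\theta\le b\text{ for all }(a,b)\in\mathcal E\},
\]
where $\mathcal E\subset\mathbb Z^{k+1}$ is computably enumerable.
\end{definition}

One example gives all our undecidability results. Let $\mathcal H\subset\{2,3,\dots\}$ be computably enumerable but undecidable. Define $C_{\mathcal H}\subset[-1,1]^2$ by the inequalities $2j\theta_1-(j^2-1)\theta_2\le1$ for $j\in\mathcal H$. At $\theta=(1/i,1/i^2)$ such an inequality reads $(i-j)^2\ge1$. Hence
\begin{equation}\label{e:halt}
(1/i,1/i^2)\in C_{\mathcal H}\iff i\notin\mathcal H .
\end{equation}
In particular, the intersection of $C_{\mathcal H}$ with the parabola $\theta_2=\theta_1^2$ has infinitely many components.

\subsection{Rank Two}

\begin{theorem}\label{t:two}
Let $C\subset[-1,1]^k$ be an effective convex set and let $n\ge9$. There are a rational technology of rank two with all entries of $A$ positive, rational quadratic payments $w_i$, and densities $f_i^\theta$ on $[0,1]$ for $\theta\in[-1,1]^k$, such that:
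\begin{enumerate}
\item Each $f_i^\theta$ is continuous, piecewise linear and non-increasing. Its breakpoints are fixed rationals, and its values there are rational affine functions of $\theta$.
\item The payments satisfy $\sum_iw_i\ge y$, and they are equilibrium payments if and only if $\theta\in C$.
\end{enumerate}
With the same densities, $A$ can be taken arbitrarily close to a fixed positive matrix of rank one.
\end{theorem}

The main step is the following proposition, which we prove in Appendices \ref{a:eq} to \ref{a:mono}. Write points of the plane as $z=(p,q)$.

\begin{proposition}\label{p:plane}
For every effective convex set $C$ there are rationals $\lambda_1,\dots,\lambda_7>0$ and densities $f_1^\theta,\dots,f_9^\theta$ on fixed rational intervals, satisfying part 1 of Theorem \ref{t:two}, with the following property. There is a random point $(p,q)$ for which
\[
p,\quad q,\quad -(p+\lambda_1q),\quad\dots,\quad -(p+\lambda_7q)
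\]
have these densities if and only if $\theta\in C$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{t:two}]
If $n>9$, repeat the last slope and the last density. Write $\xi=(x_1,x_2)$ and $\zeta=(x_3,\dots,x_n)$. Let $K$ be the matrix with rows $(1,\lambda_s)$ and let $G=K^\top K$. For rational $\varepsilon>0$ put
\[
H^{-1}=G_{12}\begin{pmatrix}1+\varepsilon&-1\\-1&1+\varepsilon\end{pmatrix},\qquad D=G+H^{-1},\qquad u=D\xi+K^\top\zeta .
\]
Then $H$ is positive definite and $D$ is diagonal with positive diagonal entries. With $c=G_{12}\varepsilon(2+\varepsilon)$, define
\[
y(x)=-c\,u^\top Hu=-(u_1+u_2)^2-\varepsilon(u_1^2+u_2^2).
\]
This technology has rank two. Every type enters $u_1$ and $u_2$ with non-negative coefficients and enters their sum with a positive one. So all entries of $A$ are positive, and $A$ tends to a positive matrix of rank one as $\varepsilon\to0$.

Let $r=\zeta+K\xi$. Then $u=H^{-1}\xi+K^\top r$, and expanding gives
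\[
u^\top Hu+|\zeta|^2=\xi^\top D\xi+|r|^2+r^\top KHK^\top r .
\]
Set $w_i=-cD_{ii}x_i^2$ for $i\le2$ and $w_i=cx_i^2$ for $i\ge3$. Then $\sum_iw_i\ge y$, with equality exactly when $r=0$. By Proposition \ref{p:plane}, an assignment concentrated on $\{r=0\}$ exists if and only if $\theta\in C$. Finally, increasing rational affine changes of the types move all supports to $[0,1]$ and preserve the other properties.
\end{proof}

\begin{corollary}\label{c:two}
There is a fixed rational, strictly submodular technology of rank two for teams of nine such that the following problem is undecidable. Given rational, continuous, piecewise linear, non-increasing densities on $[0,1]$ and a rational number $\bar Y$, is $Y\ge\bar Y$?
\end{corollary}

\begin{proof}
Take $C=C_{\mathcal H}$, $\theta=(1/i,1/i^2)$ and $\bar Y=\sum_j\int w_jf_j^\theta$, and use \eqref{e:halt}.
\end{proof}

\head{Comparison with Rank One} Two is the smallest rank for which Theorem \ref{t:two} holds. For rank one, the assignment of BTZ (Appendices A.4 and A.5) is defined by equations in the distribution functions and their truncated means. For densities as in part 1, it expresses $Y$ as the integral of a bounded function that is semialgebraic in the percentile and in $\theta$. Such integrals are definable in an o-minimal structure (Comte, Lion and Rolin, 2000). The set where $Y$ equals an affine function of $\theta$ then meets a parabola in finitely many components, so it cannot be $C_{\mathcal H}$.

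\subsection{Uniform Types}

Now let all types be uniform on $[-1,1]$. An assignment has correlation matrix $R_\pi=3\int xx^\top d\pi$ and output $a_0-\frac13\operatorname{tr}(AR_\pi)$. The set $\mathcal S_n$ of all matrices $R_\pi$ is the set of Spearman rank correlation matrices of $n$ continuous random variables.

We first show that Theorem \ref{t:two} needs non-uniform densities.

\begin{proposition}\label{p:sdp}
Let types be uniform and let $A$ have rank at most two. Then $Y$ is the maximum of $a_0-\frac13\operatorname{tr}(AR)$ over positive semidefinite $R$ with unit diagonal. It is attained by $x_i=v_i\cdot\omega$, where $v_i\in\R^3$ are suitable unit vectors and $\omega$ is uniform on the unit sphere.
\end{proposition}

The proof is in Appendix \ref{a:sdp}. For higher rank, fix a rational $\varepsilon\in(0,1]$. To a subspace $V$ of the hyperplane $\sum_ix_i=0$ we associate the technology
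\[
y_V(x)=-\Big(\sum_ix_i\Big)^2-\varepsilon\operatorname{dist}(x,V)^2 .
\]
It is strictly submodular, because off-diagonal entries of an orthogonal projection are at most $1/2$ in absolute value. At $\varepsilon=0$ it is a technology that BTZ solve. We have $Y\le0$, and an assignment attains zero exactly when it is concentrated on $V$.

\begin{theorem}\label{t:unif}
Let $C\subset[-1,1]^k$ be an effective convex set, and let types be uniform.
\begin{enumerate}
\item There are $n$, a rational subspace $V\subset\R^n$ and a rational affine map $\Theta$ such that $y_V$ has $Y=0$ and $\{\Theta(R_\pi):\pi\text{ optimal}\}=C$.
\item There is a rational affine map $R$ from $\R^k$ to symmetric $n\times n$ matrices such that $R(\theta)\in\mathcal S_n$ if and only if $\theta\in C$.
\item There are $n'$ and rational subspaces $V_\theta\subset\R^{n'}$, computable from rational $\theta\in[-1,1]^k$, such that $y_{V_\theta}$ has $Y=0$ if and only if $\theta\in C$.
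\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{a:unif}. It rests on the following lemma.

\begin{lemma}\label{l:sign}
Let $U,\rho_0,\dots,\rho_3$ be real random variables. Suppose that
\begin{equation}\label{e:sign}
U,\qquad (U\pm\rho_i)/2,\qquad (U\pm\rho_i\pm2\rho_j)/4
\end{equation}
are uniform on $[-1,1]$ for all $i\ne j$ and all choices of signs. Then each $\rho_i$ takes only the values $\pm1$. Conversely, the hypothesis holds if $U$ is uniform, the $\rho_i$ are fair signs, and all five are independent.
\end{lemma}

\begin{proof}
Average the second and fourth moments in \eqref{e:sign} over the signs. Since $\E U^2=1/3$ and $\E U^4=1/5$, the second group gives
\[
\E\rho_i^2=1,\qquad \E\rho_i^4+6\,\E U^2\rho_i^2=3 .
\]
The third group gives
\[
\E\rho_i^4+6\,\E U^2\rho_i^2+16\,\E\rho_j^4+24\,\E U^2\rho_j^2+24\,\E\rho_i^2\rho_j^2=51,
\]
and hence $\E\rho_j^4+2\,\E\rho_i^2\rho_j^2=3$. With $e_i=\rho_i^2-1$, this reads $\E e_ie_j=-\frac12\E e_j^2$. Therefore
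\[
0\le\E\Big(\sum_ie_i\Big)^2=-\frac12\sum_j\E e_j^2 ,
\]
and all $e_j$ vanish. The converse follows from the binary expansion of a uniform variable.
\end{proof}

\begin{corollary}\label{c:unif}
(a) For some fixed team size and uniform types, it is undecidable whether a given rational, strictly submodular quadratic technology has $Y\ge0$. (b) For every sufficiently large $n$, it is undecidable whether a given rational matrix belongs to $\mathcal S_n$, and $\mathcal S_n$ is not semialgebraic.
\end{corollary}

\begin{proof}
Apply parts 3 and 2 of Theorem \ref{t:unif} to $C_{\mathcal H}$, which satisfies \eqref{e:halt} and is not semialgebraic. To increase $n$ in (b), add an identity block to $R(\theta)$.
\end{proof}

\head{Converse} The class of sets in the two theorems cannot be enlarged. Rounding types to a fine grid gives a finite linear program that approximates $Y$ with a known error. One can therefore enumerate the rational inequalities that hold strictly on $\mathcal S_n$, so its nonempty rational sections within the cube are effective. In the setting of Theorem \ref{t:two}, the function $Y-\sum_i\int w_if_i^\theta$ of $\theta$ is non-positive, concave and uniformly approximable. Its zero set is thus convex. One can enumerate the closed rational half-spaces on whose intersection with the cube the function is negative, and these show that the zero set is effective if it is nonempty.

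\section{Earnings Dispersion}

BTZ use their model to split earnings dispersion into parts within and between firms. When there are several optimal assignments, a model predicts a range for the between-firm part. Beyond rank one, this range may be impossible even to approximate. We measure wages in levels.

\begin{corollary}\label{c:wage}
There is a rational, strictly submodular quadratic technology with uniform types for which equilibrium payments are unique up to constants and the following holds. Across optimal assignments, the between-firm variance of the mean wage fills an interval whose endpoints are both uncomputable real numbers.
\end{corollary}

The proof is in Appendix \ref{a:wage}.

\section{Conclusion}

For submodular quadratic technologies and non-increasing densities, team sorting has an explicit solution at rank one and is undecidable at rank two with nine or more members. Teams of three always reduce to rank one, since the diagonal of $A$ does not affect sorting. Teams of four to eight remain open.

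\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Altschuler, J. and E. Boix-Adser\`a (2021): ``Hardness Results for Multimarginal Optimal Transport Problems,'' \emph{Discrete Optimization}, 42.
\item Blondel, V. and V. Canterini (2003): ``Undecidable Problems for Probabilistic Automata of Fixed Dimension,'' \emph{Theory of Computing Systems}, 36.
\item Boerma, J., A. Tsyvinski and A. Zimin (2021): ``Sorting with Teams,'' arXiv:2109.02730, version of November 2023.
\item Comte, G., J.-M. Lion and J.-P. Rolin (2000): ``Nature log-analytique du volume des sous-analytiques,'' \emph{Illinois Journal of Mathematics}, 44.
\item De Loera, J. and S. Onn (2006): ``All Linear and Integer Programs Are Slim 3-Way Transportation Programs,'' \emph{SIAM Journal on Optimization}, 17.
\item Devroye, L. and G. Letac (2015): ``Copulas with Prescribed Correlation Matrix,'' \emph{S\'eminaire de Probabilit\'es XLVII}.
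\item Di Marino, S., A. Gerolin and L. Nenna (2017): ``Optimal Transportation Theory with Repulsive Costs,'' arXiv:1506.04565.
\item Embrechts, P., A. McNeil and D. Straumann (2002): ``Correlation and Dependence in Risk Management: Properties and Pitfalls,'' in \emph{Risk Management: Value at Risk and Beyond}.
\item Gardner, R., P. Gritzmann and D. Prangenberg (1999): ``On the Computational Complexity of Reconstructing Lattice Sets from Their X-Rays,'' \emph{Discrete Mathematics}, 202.
\item Gladkov, N., A. Kolesnikov and A. Zimin (2019): ``On Multistochastic Monge--Kantorovich Problem, Bitwise Operations, and Fractals,'' arXiv:1803.10447.
\item Gladkov, N. and A. Zimin (2020): ``An Explicit Solution for a Multimarginal Mass Transportation Problem,'' arXiv:1809.08554.
\item Hatami, H. and S. Norine (2011): ``Undecidability of Linear Inequalities in Graph Homomorphism Densities,'' \emph{Journal of the American Mathematical Society}, 24.
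\item Haus, U.-U. (2015): ``Bounding Stochastic Dependence, Joint Mixability of Matrices, and Multidimensional Bottleneck Assignment Problems,'' \emph{Operations Research Letters}, 43.
\item Jakobsons, E., X. Han and R. Wang (2016): ``General Convex Order on Risk Aggregation,'' \emph{Scandinavian Actuarial Journal}.
\item Journ\'ee, M., F. Bach, P.-A. Absil and R. Sepulchre (2010): ``Low-Rank Optimization on the Cone of Positive Semidefinite Matrices,'' \emph{SIAM Journal on Optimization}, 20.
\item Matiyasevich, Y. (1993): \emph{Hilbert's Tenth Problem}, MIT Press.
\item McNeil, A., J. Ne\v{s}lehov\'a and A. Smith (2022): ``On Attainability of Kendall's Tau Matrices and Concordance Signatures,'' \emph{Journal of Multivariate Analysis}, 191.
\item Wang, B. and R. Wang (2016): ``Joint Mixability,'' \emph{Mathematics of Operations Research}, 41.
\item Wang, B., R. Wang and Y. Wang (2019): ``Compatible Matrices of Spearman's Rank Correlation,'' \emph{Statistics and Probability Letters}, 151.
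\end{list}}

\appendix
\section{Proofs}

Throughout, $C\subset[-1,1]^k$ is a fixed effective convex set and $\theta_0=1$.

\subsection{Functional Equations}\label{a:eq}

Functions in this section are bounded and measurable on $[0,1]$, and relations between them hold almost everywhere. Let $\psi$ be either the constant one or the trapezoid $\min\{1,3t,3(1-t)\}$.

Given a base $B$ and a digit $d\in\{0,\dots,B-1\}$, let $S_dg(t)=g(Bt-d)$ on $[d/B,(d+1)/B]$ and zero elsewhere. A \emph{term} is either $g_j$, which we call plain, or $BS_dg_j$, which we call squeezed. A term is the density of the image of $g_j(t)\,dt$ under a map $\phi$, where $\phi(t)=t$ or $\phi(t)=(d+t)/B$.

\begin{lemma}\label{l:eq}
There are a base $B$, unknown functions $g_0,\dots,g_{N-1}$, and finitely many homogeneous rational linear equations in the terms, such that:
\begin{enumerate}
\item[(a)] For each $\theta\in\R^k$ there is exactly one solution with $g_i=\theta_i\psi$ for $0\le i\le k$. It is affine in $\theta$. It satisfies $|g_j|\le\psi$ for all $j$ if and only if $\theta\in C$.
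\item[(b)] If $\psi=1$, the integral of $t^pg_j(t)$ over a rational interval is a rational affine function of $\theta$, for every integer $p\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Davis--Putnam--Robinson--Matiyasevich theorem (Matiyasevich, 1993), there is an integer polynomial $P$ such that $(a,b)\in\mathcal E$ exactly when $P(a,b,v)=0$ for some vector $v$ of non-negative integers. Write each entry of $(a,b)$ as a difference of non-negative integers, and collect these and $v$ in $m\in\mathbb N^r$. Put
\[
h_\theta(m)=b-a\cdot\theta+(|a|^2+b^2)P(a,b,v)^2=\sum_{i=0}^k\sum_\nu h_{i\nu}\theta_im^\nu .
\]
For $\theta\in[-1,1]^k$, this is non-negative whenever $P\ne0$. So such a $\theta$ belongs to $C$ exactly when $h_\theta\ge0$ on $\mathbb N^r$.

Let $B=3(r+1)$ and $d_l=r+1+l$ for $0\le l\le r$. The intervals of these digits lie in the middle third, where $\psi=1$. For $l\ge1$ write $(m+e_l)^\nu=\sum_{\nu'}b^l_{\nu\nu'}m^{\nu'}$, where $e_l$ is the $l$th unit vector. Introduce unknowns $F_{i\nu}$ for $0\le i\le k$ and all $\nu$ up to the degree of $h$ in $m$, and one more unknown $g_*$. Impose
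\[
F_{i\nu}=c\,\mathbf 1_{\nu=0}\,S_{d_0}g_i+\frac12\sum_{l=1}^r\sum_{\nu'}b^l_{\nu\nu'}S_{d_l}F_{i\nu'},
\qquad
g_*=\sum_{i,\nu}h_{i\nu}F_{i\nu}-g_0 ,
\]
where $c>0$ is rational.

Consider an interval on which the expansion of $t$ begins with a word in $d_1,\dots,d_r$ followed by $d_0$. Let $m_l$ count the digit $d_l$ in the word, and let $|m|=\sum_lm_l$. By induction on $|m|$, the function $F_{i\nu}$ equals $c\,\theta_i2^{-|m|}m^\nu$ times $\psi$ rescaled to this interval. The same induction shows that $F_{i\nu}=0$ if the first digit outside $\{d_1,\dots,d_r\}$ is not $d_0$. These cases cover almost every $t$, and they define a bounded solution.

Choose $c$ so small that $|F_{i\nu}|\le1$ and $|g_*+g_0|\le1$ for all $\theta$ in the cube. Both functions vanish outside the middle third. The bounds on $g_1,\dots,g_k$ say that $\theta$ is in the cube. The only other bound that can fail is $g_*\ge-\psi$, and it says that $h_\theta(m)\ge0$ for all $m$. This proves (a).

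For (b), let $I_{p\nu}(s)=\int_0^st^pF_{0\nu}(t)\,dt$ for $s\in\{0,1/M,\dots,1\}$. This set contains the fractional part of $Bs$ along with $s$. Split the integral by the first digit and rescale. This expresses $I_{p\nu}(s)$ as a rational combination of $1$, of integrals with smaller $p+|\nu|$, and of integrals with the same $(p,\nu)$. The last have non-negative weights of sum at most $1/2$. The linear system for $I_{p\nu}$ is therefore invertible, and its solution is rational by induction. Since $F_{i\nu}=\theta_iF_{0\nu}$, (b) follows.
\end{proof}

\head{Normal Form} We rewrite any system of this kind as follows. Clear denominators and repeat terms, so that all coefficients are $\pm1$. For each unknown $g$ introduce a long finite chain of copies $g=g^0,g^1,g^2,\dots$, tied by the \emph{links} $g^l+g^{l+1}=0$. In the original equations, replace $g$ by an even copy where the coefficient is $+1$, and replace $-g$ by an odd copy. Use no copy twice, never use $g^0$, and never use two consecutive copies. Call the results the \emph{main} equations.

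Every equation now says that a sum of terms is zero. Each unknown occurs in at most one main equation, and in at most three equations in all. Two unknowns share at most one equation. The last two facts remain true if we add the \emph{anchors} $g_i=\theta_i\psi$ for $0\le i\le k$ as equations. Lemma \ref{l:eq} still holds, and we again write $N$ for the number of unknowns.

\subsection{Projections with a Capacity Constraint}\label{a:cap}

Let $\delta=10^{-4}$. On the plane, define $T_s=p+\lambda_sq$ for $s\le7$, $T_8=p$ and $T_9=q$. The image of a measure $\mu$ under $T_s$ is its projection $T_s\mu$. Call a compactly supported signed measure \emph{regular} if its nine projections have rational piecewise linear densities that are continuous on $\R$. A \emph{regular family} has the form $\sum_{i=0}^k\theta_i\mu_i$ with regular $\mu_i$.

\begin{lemma}\label{l:cap}
There are rationals $1+\delta\le\lambda_1<\dots<\lambda_7\le1+7\delta$, a finite union $\Gamma$ of segments, a regular measure $\Lambda\ge0$ on $\Gamma$, and a regular family $\beta_\theta$ on $\Gamma$, such that:
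\begin{enumerate}
\item[(a)] $T_5$ and $T_7$ are injective on $\Gamma$ and order it in the same way.
\item[(b)] $\theta\in C$ if and only if some measure $0\le\mu\le\Lambda$ has $T_s\mu=T_s\beta_\theta$ for $s\le4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the normal form with the trapezoid $\psi$, including the anchors. Put $\lambda_s=1+s\delta$ for $s\le4$.

\emph{Cubes.} Give each equation $e$ a segment $\gamma_e(t)=z_e+\eta tz_e'$ for $t\in[0,1]$, which we call a port. If an unknown has fewer than three occurrences, add plain occurrences at new \emph{free} ports that carry no equation. An occurrence at $e$ with map $\phi$ defines the path $\gamma_e\circ\phi$. Each unknown $j$ thus has three affine paths $a(t),b(t),c(t)$. Write uniquely
\[
b-a=v_1+v_2,\qquad c-a=v_3+v_4,\qquad T_sv_s=0 .
\]
For $S\subset\{1,2,3,4\}$ let $a_S=a+\sum_{s\in S}v_s$. These sixteen paths are the vertices of the cube of $j$. The vertices $\emptyset$, $\{1,2\}$ and $\{3,4\}$ lie on ports. The other thirteen are called private. Since $T_sa_S=T_sa_{S\triangle\{s\}}$, the signed measure
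\[
\sigma_j(g)=\sum_S(-1)^{|S|}(a_S)_\#\big(g(t)\,dt\big)
\]
has zero projection under $T_1,\dots,T_4$ for every $g$.

\emph{General position.} At $\eta=0$ all paths are points, and $T_sa_S$ is a linear function of the base points $z_e$. Fix $s\le4$. Within one cube, $(a,v_1,\dots,v_4)$ are free coordinates for its three base points. So two distinct vertices give the same function only if they differ by $s$.

Suppose that vertices of two different cubes give the same function. The cubes share at most one base point, so the function depends on at most that point. Translating all base points translates every vertex. Hence the function is $T_s$ of the shared point, and each of the two vertices is that port or its neighbor in direction $s$.

For generic rational $z_e$, therefore, three things hold. The ports and private vertices are distinct points. Distinct ports have distinct values of $T_1$. If an edge in direction $s$ joins two private vertices, no other port or private vertex has their value of $T_s$.

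Choose a rational $\lambda_6\in(1+5\delta,1+7\delta)$ such that $T_6$ separates all these points. The velocity of $a_S$ is the same translation-equivariant linear function of the velocities of $a,b,c$. So for generic rational $z_e'$, no path is constant under $T_s$ for $s\in\{1,2,3,4,6,8,9\}$. Choose a rational $\eta>0$ so small that points with distinct projections become segments with disjoint projections. Let $\Gamma$ be the union of the ports and private vertices. Then $T_6$ is bi-Lipschitz on $\Gamma$, so (a) holds for rational $\lambda_5<\lambda_6<\lambda_7$ close enough together.

\emph{Bounds.} Consider signed measures $\sigma$ on $\Gamma$ whose density in $t$ satisfies the following bounds. It lies in $[-\psi,\psi]$ on private vertices and free ports. It equals $\theta_i\psi$ on the port of anchor $i$, and zero on the other ports. We claim that such a $\sigma$ with $T_1\sigma=\dots=T_4\sigma=0$ exists if and only if $\theta\in C$.

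If $\theta\in C$, take $\sigma=\sum_j\sigma_j(g_j)$. Its density on the port of an equation is the sum of the terms of that equation, so the bounds hold.

Conversely, let $\sigma$ be given. On the two ends of an edge between private vertices, its densities are opposite. The four-dimensional cube remains connected when three vertices are removed. So $\sigma$ agrees on the private vertices of cube $j$ with $\sigma_j(g_j)$, for some $g_j$ with $|g_j|\le\psi$. The difference $\sigma-\sum_j\sigma_j(g_j)$ lives on the ports and has zero projection under $T_1$, which is injective there. Hence it vanishes. The $g_j$ thus solve the system, and $\theta\in C$ by Lemma \ref{l:eq}.

Write the bounds as $\underline\sigma_\theta\le\sigma\le\overline\sigma_\theta$. Put $\Lambda=\overline\sigma_\theta-\underline\sigma_\theta$, which does not depend on $\theta$, and $\beta_\theta=-\underline\sigma_\theta$. These are regular because $\psi$ vanishes at both endpoints. The substitution $\mu=\sigma-\underline\sigma_\theta$ gives (b).
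\end{proof}

\subsection{Removing the Capacity Constraint}\label{a:free}

\begin{lemma}\label{l:free}
There is a regular family $\tilde\beta_\theta$, of total mass independent of $\theta$, with two properties. If $\theta\in C$, some non-negative measure has the same nine projections as $\tilde\beta_\theta$. If some non-negative measure has the same first seven projections as $\tilde\beta_\theta$, then $\theta\in C$.
\end{lemma}

\begin{proof}
Choose rational vectors $\tau_5,\dots,\tau_9$ with $T_s\tau_s=0$ and $1\ll|\tau_5|\ll\dots\ll|\tau_9|$. For $S\subset\{5,\dots,9\}$ let $\tau_S=\sum_{s\in S}\tau_s$. Given a signed measure $\mu$, let $\tilde\mu$ be the sum of the translates of $\mu$ by $\tau_S$ for even $|S|$ and of the translates of $\Lambda-\mu$ by $\tau_S$ for odd $|S|$. Its mass is $16\Lambda(\R^2)$.

For $s\ge5$, pairing $S$ with $S\triangle\{s\}$ shows that $T_s\tilde\mu$ does not depend on $\mu$. For $s\le4$, it depends only on $T_s\mu$. So if $\mu$ is as in Lemma \ref{l:cap}(b), then $\tilde\mu\ge0$ has the nine projections of $\tilde\beta_\theta$.

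Conversely, let $\nu\ge0$ have the first seven projections of $\tilde\beta_\theta$, and let $z$ be in its support. For $s=1,2,3$ there is a set $S_s$ with $T_s(z-\tau_{S_s})=O(1)$, where the bound does not depend on the vectors $\tau$. Since $2T_2=T_1+T_3$,
\[
T_1\tau_{S_1}+T_3\tau_{S_3}-2T_2\tau_{S_2}=O(1).
\]
An index $i$ that belongs to some but not all of $S_1,S_2,S_3$ contributes $\pm T_1\tau_i$, $\pm T_3\tau_i$ or $\pm2T_2\tau_i$ to the left side. Each of these is of order $|\tau_i|$, and the largest such index would dominate. So the three sets are equal, and $z$ lies within a fixed distance of some $\tau_S$.

Thus $\nu$ is a sum of 32 clusters. Let $\nu_S$ be the cluster near $\tau_S$, translated back by $\tau_S$. Two clusters have disjoint projections under $T_s$ unless their sets differ only by $s$. Hence
\[
T_s\nu_\emptyset=T_s\beta_\theta\quad(s\le4),\qquad T_s\big(\nu_S+\nu_{S\triangle\{s\}}\big)=T_s\Lambda\quad(s=5,6,7).
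\]
So $\bar\nu=\sum_S\nu_S$ and $16\Lambda$ have the same projections under $T_5,T_6,T_7$. Since $T_6$ is a strict convex combination of $T_5$ and $T_7$, they also give the same integral to $T_5T_7$. By Lemma \ref{l:cap}(a), the pair $(T_5,T_7)$ is comonotone under $\Lambda$. By Hoeffding's covariance formula, the comonotone coupling is the only one that maximizes this integral. Therefore $\bar\nu=16\Lambda$.

Every $\nu_S$ thus lives on $\Gamma$, where $T_5$ is injective. It follows that $\nu_\emptyset+\nu_{\{5\}}=\Lambda$. Now $\mu=\nu_\emptyset$ satisfies Lemma \ref{l:cap}(b), so $\theta\in C$.
\end{proof}

\subsection{Proposition \ref{p:plane}}\label{a:mono}

We add a small copy of $\tilde\beta_\theta$ to a background measure with monotone projections, and then show that the background cannot absorb it.

\head{The Background} Let $z(u)$ be the affine path with $z(0)=(\frac12-4\delta,\frac12)$ and $z(1)=(1+40\delta,0)$. Let $\mu_0$ be the sum of Lebesgue measure on the triangle $\{p,q\ge0,\ p+q\le1\}$ and the image under $z$ of $\frac14\min\{u,\frac34\}\,du$ on $[0,1]$.

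For $s\le7$ we have $1-3.5\delta\le T_sz(0)\le1-0.5\delta$. So $L_s=T_sz(1)-T_sz(0)$ lies in $[40.5\delta,43.5\delta]$, and $T_sz(\frac14)>1+7\delta$. The densities of the projections of $\mu_0$ are continuous and piecewise linear on their supports, and behave as follows.

\begin{itemize}
\item Under $T_s$, the density from the triangle rises on $[0,1]$ and falls on $[1,\lambda_s]$ with slope at least $-1/\delta$. The density from the segment is non-decreasing. For $u\le\frac34$, a range whose image covers $[1,\lambda_s]$, its slope is $1/(4L_s^2)>1/\delta$. So the sum is non-decreasing on $[0,1+40\delta]$, with positive slope near $T_sz(\frac12)$ and up to $T_sz(\frac34)$.
\item Under $p$, the triangle contributes slope $-1$ on $[0,1]$. The segment contributes slope $1/(4(\frac12+44\delta)^2)<1$ on a subinterval of $[0,1]$, and a constant after it. So the sum is non-increasing on $[0,1+40\delta]$, with negative slope on $[0,1]$.
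\item Under $q$, both contributions are non-increasing, and the sum has slope at most $-1$ on $[0,1]$.
\end{itemize}

Normalize the first seven forms as $\ell_s=(T_s-T_sz(0))/L_s$. Then
\[
\ell_s\big(z(u)+(v,0)\big)=u+v/L_s,\qquad 1/L_1<\dots<1/L_7 .
\]
The seven forms agree on the line through $z(0)$ and $z(1)$, and take distinct values at each point off it. On the triangle they are all below $\frac14$. Let $z^*=z(\frac12)+(\delta,0)$ and $t_s=\ell_s(z^*)$, so that $0.52<t_1<\dots<t_7<0.53$.

\head{The Densities} Fix a small $r>0$. By a rational homothety, which preserves Lemma \ref{l:free}, place the family $\tilde\beta_\theta$ in $\{z:|\ell_s(z)-t_s|\le r\text{ for all }s\le7\}$. Put
\[
\mu_\theta=\mu_0+\eta\tilde\beta_\theta .
\]
The projected densities of $\tilde\beta_\theta$ are Lipschitz, uniformly for $\theta$ in the cube. They are supported where those of $\mu_0$ are positive and have slopes bounded away from zero. So for a small rational $\eta>0$, the projections of $\mu_\theta$ under $p,q,-T_1,\dots,-T_7$ have non-negative, non-increasing densities. Their mass does not depend on $\theta$. Dividing by it gives the densities $f_i^\theta$.

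If $\theta\in C$, replace $\tilde\beta_\theta$ by the non-negative measure of Lemma \ref{l:free}. This gives the required random point.

\head{Rigidity} Conversely, let $\nu\ge0$ have the projections of $\mu_\theta$. For $s\in\{1,3,5\}$ let $J_s=[t_s-r,t_{s+2}+r]$. Choose a convex $C^2$ function $\Phi$ whose second derivative vanishes exactly on $(-\infty,\frac14]\cup J_s$. Write $\ell_{s+1}=c\ell_s+(1-c)\ell_{s+2}$ with $0<c<1$. The function
\[
c\,\Phi(\ell_s)+(1-c)\Phi(\ell_{s+2})-\Phi(\ell_{s+1})
\]
is non-negative, and it vanishes on the support of $\mu_\theta$. Its integral depends only on the projections, so it also vanishes on the support of $\nu$.

Let $z$ be a point of that support off the line. For $s=1,3,5$, the interval between $\ell_s(z)$ and $\ell_{s+2}(z)$ is nondegenerate and $\Phi$ is affine on it. So it lies in $(-\infty,\frac14]$ or in $J_s$. These three intervals are adjacent, and two cases remain. Either all $\ell_s(z)\le\frac14$, or $\ell_3(z)\in J_1\cap J_3$ and $\ell_5(z)\in J_3\cap J_5$. In the second case $|z-z^*|=O(r)$.

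Let $\nu_*$ be the part of $\nu$ in the second case. Compare the projections of $\nu$ and $\mu_\theta$ under $\ell_s$ on $(\frac14,\infty)$. They show that $\ell_s(\nu_*-\eta\tilde\beta_\theta)$ is the difference between the parts of $\mu_0$ and $\nu$ on the line, written in the coordinate $u>\frac14$. This measure does not depend on $s$. It is also supported within $O(r)$ of $t_s$ for each $s$, so it is zero when $r$ is small. Hence $\nu_*/\eta$ has the first seven projections of $\tilde\beta_\theta$, and $\theta\in C$ by Lemma \ref{l:free}. \qed

\subsection{Theorem \ref{t:unif}}\label{a:unif}

An \emph{affine system} is a finite list of rational affine forms on some $\R^m$, each marked uniform or binary. A solution is a random vector $Z$ for which the uniform forms are uniform on $[0,1]$ and the binary forms take values in $\{0,1\}$. We first encode $C$ in an affine system and then remove the binary forms.

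\head{What an Affine System Can Require} It can introduce a random state from any finite set, through binary indicators whose sum is identically one. Rational-valued functions of the state are then affine forms.

Let $W$ be a uniform form and let $\kappa\in\{0,\dots,M-1\}$ be a function of the state. Requiring $(W+\kappa)/M$ to be uniform says exactly that $\kappa$ is uniform and independent of $W$.

Let $\beta=\pm1$ be a function of the state and let $E$ be a set of states. We can require $\E[\beta\mathbf 1_E\mid W]=0$. To do so, add to the state two bits $\kappa,\kappa'$ with $\kappa+\kappa'-1=\beta\mathbf 1_E$, and require each to be fair and independent of $W$. This implies the condition. Conversely, if the condition holds, the bits are determined on $E$, and off $E$ we draw $\kappa$ by a fair coin.

\head{Encoding the Equations} Take Lemma \ref{l:eq} with $\psi=1$ and add the equations $g_i=\sum_dS_dg_i$ for $1\le i\le k$. They hold exactly when $g_i$ is constant, since they give $g_i$ the same mean on every $B$-adic interval. Pass to normal form, without the anchors. Call $j$ squeezed if $g_j$ occurs in a main equation as $BS_{d_j}g_j$, and plain otherwise. Let $\phi_j$ be the corresponding map.

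The system has real variables $X$ and $W$. Its state contains $J\in\{0,\dots,N-1\}$, a digit $D$, a sign $\beta$, numbers $\alpha_0,\alpha_1\in\{-1,0,1\}$, and the auxiliary bits. Put $X'=BX-D$. Let $\Delta=d_J$ if $J$ is squeezed and $\Delta=D$ otherwise. We require:
\begin{enumerate}
\item Each of $X$, $X'$, $W$, $(X+W-\alpha_0)/2$ and $(X'+W-\alpha_1)/2$ is uniform, and $J$ is uniform and independent of each.
\item $\alpha_0=0$ if $J$ is squeezed, $\alpha_1=0$ if $J$ is plain, and $\beta=1$ if $J=0$.
\item $\E[\beta\mathbf 1\{J\in e\}\mid X]=0$ for each link $e$, and $\E[\beta\mathbf 1\{J\in e,\Delta=d\}\mid W]=0$ for each main equation $e$ and digit $d$.
\end{enumerate}
Here $J\in e$ means that $g_J$ occurs in $e$.

Take a solution. If two uniform variables have a uniform average, they are equal, as one sees from the variance. So, conditioning on $J$, requirements 1 and 2 give $W=X$ for squeezed $J$ and $W=X'$ for plain $J$. In both cases $\phi_J(X)=(W+\Delta)/B$. Put $g_j(t)=\E[\beta\mid J=j,X=t]$. Requirement 3 then says exactly that the $g_j$ satisfy the links and the main equations. Also $g_0=1$ and $|g_j|\le1$. By Lemma \ref{l:eq}, the constants $(g_1,\dots,g_k)$ form a point $\theta\in C$. We can read it from the bits $b_i=\mathbf 1\{J=i,\beta=1\}$:
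\begin{equation}\label{e:read}
\E b_i=(1+\theta_i)/(2N).
\end{equation}

Conversely, let $\theta\in C$. Draw $X$ and $J$ independently, let $D=\lfloor BX\rfloor$, and define $W$ as above. Let $\beta=\pm1$ with probabilities $(1\pm g_J(X))/2$. Set the $\alpha$ that is not required to vanish equal to $\lfloor X+X'\rfloor$ minus a fair bit. The corresponding form is uniform, because $X+X'$ equals $(B+1)X$ modulo one. Draw the auxiliary bits as described. This gives a solution.

The same recipe defines a signed law of mass one for every $\theta\in\R^k$, and it satisfies \eqref{e:read}. By Lemma \ref{l:eq}(b), its first and second moments are rational affine functions of $\theta$.

\head{Removing the Binary Forms} Add variables $\sigma,U,\rho_1,\rho_2,\rho_3$. For an affine form $\ell$, let $\hat\ell$ be the linear form obtained by multiplying its constant term by $\sigma$. Make the following list of linear forms:
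\begin{itemize}
\item $\hat\ell$ and $2\hat\ell-\sigma$, for each uniform form $\ell$;
\item the forms \eqref{e:sign} with $\rho_0=\sigma$, and with $\rho_0=2\hat b-\sigma$ for each binary form $b$.
\end{itemize}
Write down every form of the list and its negative twice. This defines a rational linear map into some $\R^n$. Its image $V$ lies in the hyperplane $\sum_ix_i=0$.

Let $Z$ solve the affine system. Take independent fair signs $\sigma,\rho_1,\rho_2,\rho_3$ and an independent $U$ uniform on $[-1,1]$. Evaluate the forms at $(\sigma Z,\sigma,U,\rho_1,\rho_2,\rho_3)$. Then $\hat\ell=\sigma\ell(Z)$, and each $\rho_0$ is a fair sign independent of $(U,\rho_1,\rho_2,\rho_3)$. All forms are uniform on $[-1,1]$, so we obtain an assignment on $V$.

Conversely, take an assignment on $V$ and lift it by a linear right inverse to random variables $(Z,\sigma,U,\rho_1,\rho_2,\rho_3)$. By Lemma \ref{l:sign}, $\sigma$ and every $2\hat b-\sigma$ are signs. Since $|2\hat\ell-\sigma|\le1$, we have $\sigma=\operatorname{sign}\hat\ell$ almost surely. So $\sigma$ is fair, and given $\sigma$ the variable $\sigma\hat\ell=\ell(\sigma Z)$ is uniform on $[0,1]$. Also $b(\sigma Z)=\sigma\hat b\in\{0,1\}$. Hence $\sigma Z$ solves the affine system.

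\head{The Three Statements} Each $\rho_0$ is a difference of two listed forms. So on $V$, each $\hat b_i$ is a rational linear function of $x$; here we include the $b_i$ among the binary forms. Define
\[
\Theta_i(R_\pi)=2N\int\hat b_i^{\,2}\,d\pi-1 ,
\]
a rational affine function of $R_\pi$. For an assignment on $V$ we have $\hat b_i^2=b_i(\sigma Z)$. By \eqref{e:read}, $\Theta(R_\pi)$ ranges exactly over $C$. This proves part 1.

For part 2, apply the construction of an assignment to the signed law with parameter $\theta$, and let $R(\theta)$ be three times the matrix of second moments. This is a rational affine function of $\theta$. It annihilates $V^\perp$ and satisfies $\Theta(R(\theta))=\theta$. If $\theta\in C$, then $R(\theta)\in\mathcal S_n$. If $R(\theta)=R_\pi$ for an assignment $\pi$, then $\pi$ is concentrated on $V$, so $\theta\in C$ by part 1.

For part 3, let $c_i=(1+\theta_i)/(2N)$. Add to the affine system variables $U_i$, and require $U_i$ and $U_i+c_i-b_i$ to be uniform. Taking expectations forces $\E b_i=c_i$. Conversely, if $\E b_i=c_i$, draw $U_i$ uniformly from $(1-c_i,1]$ when $b_i=1$ and from $[0,1-c_i]$ otherwise. So the enlarged system is solvable exactly when $\theta\in C$. Removing its binary forms gives $V_\theta$, and the number of forms does not depend on $\theta$. \qed

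\subsection{Corollary \ref{c:wage}}\label{a:wage}

The number $\Omega=\sum_{j\in\mathcal H}4^{-j}$ is uncomputable, and its partial sums show that $C=[\Omega-1,1-\Omega]$ is effective. Take $V$ from Appendix \ref{a:unif}. Each listed form occurs with both signs among the $n-1$ workers. So there are positive rationals $a_1,\dots,a_{n-1}$ with $\sum_{i<n}a_ix_i=\hat b_1$ on $V$. Let $a_n=1$ and $y=a\cdot x+y_V$. The optimal assignments are those on $V$, and $w_i=a_ix_i$ are equilibrium payments.

Let $w$ be any equilibrium payments. They equal output on the support of an optimal assignment, which lies in $V$ and projects onto $[-1,1]$ in each coordinate. Changing one coordinate of such a team gives
\[
w_i(t')-w_i(t)\ge a_i(t'-t)-2(t'-t)^2\qquad\text{for all }t,t'.
\]
Hence $w_i'=a_i$.

Up to a constant, the mean wage in a firm is therefore $\hat b_1/(n-1)$, which has mean zero. Its variance is $(1+\Theta(R_\pi))/(2N(n-1)^2)$. By part 1 of Theorem \ref{t:unif}, this ranges over a positive rational multiple of $[\Omega,2-\Omega]$. \qed

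\subsection{Proposition \ref{p:sdp}}\label{a:sdp}

The semidefinite program bounds $Y$ from above. By Archimedes' theorem, $v_i\cdot\omega$ is uniform on $[-1,1]$, and these variables have correlations $v_i\cdot v_j$. So it suffices to show that the program has an optimum of rank at most three. We use a second-order argument of the kind found in Journ\'ee et al.\ (2010).

Write $A=L^\top QL$, where $L$ is a $2\times n$ matrix of rank two with columns $c_i$. For $\eta>0$ let $\Psi(G)=\operatorname{tr}(QG)-\eta\log\det G$. Given unit vectors $v_i\in\R^3$ with Gram matrix $R$, put $W=\sum_iv_ic_i^\top$, so that $W^\top W=LRL^\top$. Some choice makes $W$ injective, because two of the $c_i$ are independent. Choose the $v_i$ to minimize $\Psi(W^\top W)$. Then $W$ is injective.

Let $H$ be the gradient of $\Psi$ at $W^\top W$, and let $e$ be a unit vector orthogonal to the range of $W$. The first-order condition is $WHc_i=\mu_iv_i$. If $\mu_i=0$, then $Hc_i=0$. Otherwise $v_i$ is orthogonal to $e$. Rotate each vector of the second kind toward $e$ by the angle $tz_i$. This changes $\Psi$ by $t^2z^\top\Sigma z+o(t^2)$, where
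\[
\Sigma=L^\top HL-\operatorname{diag}(\mu).
\]
The rows of $\Sigma$ with $\mu_i=0$ vanish, so $\Sigma$ is positive semidefinite. The first-order condition also gives $\operatorname{tr}(\Sigma R)=0$. For any positive definite $R'$ with unit diagonal, convexity of $\Psi$ now yields
\[
\Psi(LR'L^\top)-\Psi(LRL^\top)\ge\operatorname{tr}\big(L^\top HL(R'-R)\big)=\operatorname{tr}(\Sigma R')\ge0 .
\]
Since $\det(LRL^\top)$ is bounded above, $\operatorname{tr}(AR)\le\operatorname{tr}(AR')+O(\eta)$ for each fixed $R'$. Let $\eta\to0$ along a subsequence for which the $v_i$ converge. The limit has rank at most three, and it is optimal because the matrices $R'$ are dense in the feasible set. \qed

\end{document}
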